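# How Many True Constraints Does a Noisy Linear Program Violate?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear program with $p$ variables and $m$ constraints whose rows are each observed once, in Gaussian noise of level $\sigma$. Xu, Caramanis and Mannor proposed protecting every observed row by a ball of radius $\gamma$, and bounded the number of true constraints that the solution violates by a multiple of $m\sigma/\gamma$. We show that the worst case is governed by the number of variables instead. For fixed $\gamma/\sigma$ and $m=o(p^{3/2})$ it is asymptotic to $\min\{m,\alpha(\gamma/\sigma)\,p\}$, where $\alpha$ is Gardner's storage capacity of the spherical perceptron. For arbitrary $m$ this formula is correct within a factor $4/3$. With no protection at all, the solution violates at most $2p+O(\sqrt p)$ true constraints, whatever the noise level and the number of constraints. Denoising the rows by PCA can destroy this guarantee.

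## 1 Introduction

An optimizer that is given noisy constraints exploits the noise, moving in directions where the observed constraints happen to be looser than the true ones. Classical guarantees for robust optimization (Bertsimas & Sim, 2004; Bertsimas et al., 2021) do not capture this effect, because they test a decision against noise that is independent of it. Xu et al. (2012) introduced a model in which the decision depends on the noise, and controlled the dependence through the largest singular value of the noise matrix. Their bounds hold at every feasible point of the noisy program. We ask what happens at the *optimal* point: how many true constraints can it violate, and which linear program is the worst?

The answer connects two bodies of work. The first is constraint sampling (Clarkson & Shor, 1989; Gärtner & Welzl, 2001) and the scenario approach (Calafiore & Campi, 2005; Campi & Garatti, 2008). These bound violations in terms of the dimension, but the constraints that the optimizer sees are exact. The second is the theory of the perceptron, which determines how many random vectors can be put on one side of a hyperplane with a given margin (Cover, 1965; Gardner, 1988; Shcherbina & Tirozzi, 2003; Stojnic, 2013). That theory concerns one particular program, whose rows are pure noise. Recent work on the optimal value of random linear programs likewise treats centered rows (Bakhshi et al., 2024; Abdalla et al., 2026).

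We show that the perceptron is asymptotically extremal among all linear programs. To our knowledge, neither this fact nor any bound independent of $m$ was previously known for the model.

## 2 Problem Setup

An *instance* consists of a nonempty closed convex set $\mathcal X\subseteq\mathbb R^p$, a cost vector $c$, and constraints $a_i^\top x\le b_i$ for $i=1,\dots,m$. We assume nothing about the norms or the rank of the $a_i$. We observe $\tilde a_i=a_i+n_i$, with $n_i$ iid $\mathcal N(0,\sigma^2I)$, and solve

$$
\begin{array}{ll}\text{Minimize:}_{x\in\mathcal X}& c^\top x\\ \text{Subject to:}&\tilde a_i^\top x+\gamma\|x\|\le b_i,\quad i=1,\dots,m.\end{array}\tag{1}
$$

All norms are Euclidean. Following Xu et al. (2012), we call (1) the *nominal method* when $\gamma=0$ and the *robust method* when $\gamma>0$. Its *solution* $x^*$ is the minimizer of least norm. We study

$$V\triangleq\#\{i:a_i^\top x^*>b_i\},$$

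with $V=0$ if there is no minimizer. Write $\kappa=\gamma/\sigma$. By rescaling, we take $\sigma=1$ in the proofs.

Let $G\sim\mathcal N(0,1)$ have density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Gardner's capacity is

$$\alpha(\kappa)\triangleq 1/A,\qquad A\triangleq\mathbb E(\kappa-G)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\phi(\kappa).$$

For large $m\ge p$, Theorem 2 of Xu et al. (2012) gives roughly $V\le 2m/\kappa$. We replace this by $\alpha(\kappa)p$. The ratio of the two bounds grows linearly in $m/p$, and is already large at $m=p$:

| $\kappa$ | 0 | 1 | 2 | 3 | 20 |
|---|---|---|---|---|---|
| Earlier bound on $V/m$ | none | 1 | 1 | 0.67 | 0.10 |
| Limiting worst case of $V/m$ | 1 | 0.52 | 0.20 | 0.10 | 0.0025 |

No argument that is uniform over feasible points can give a bound independent of $m$. To see this, take $L$ distinct unit vectors $u_j\in\mathbb R^2$ and $k$ copies of each constraint $Ku_j^\top x\le K$. If $L\bar\Phi(\kappa)^k$ is large, then with high probability some $j$ has $n_i^\top u_j<-\gamma$ for all $k$ of its copies. For large $K$, this $u_j$ is strictly feasible for (1). A slightly longer vector is then feasible and violates $k$ true constraints, and $k$ can be of order $\log m$. Our proofs must therefore use optimality.

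## 3 Two Technical Lemmas

The first lemma adapts the random deletion argument of Clarkson and Shor (1989). Consider minimizing a fixed convex function over a fixed closed convex set, subject to $\psi_i(z)\le0$ for $i\le m$, with ties broken by least norm. The $\psi_i$ are independent random finite convex functions. Let $z^*$ be the solution, $B=\{i:\psi_i(z^*)=0\}$ its active set, and $s=|B|$. For fixed $z$, put $\pi_i(z)=\Pr(\psi_i(z)<0)$.

For $I\subseteq[m]$, let $z_I$ be the solution when only the constraints in $I$ are imposed. Let $\mathcal E_I$ be the event that $z_I$ exists and all constraints in $I$ are active at it.

**Lemma 1.** *(a) The event $\{z^*\text{ exists},\ B=I\}$ equals $\mathcal E_I\cap\{\psi_i(z_I)<0\ \forall i\notin I\}$, and on it $z^*=z_I$.*

*(b) Let $\pi\in(0,1)$ and $U=\#\{i\notin B:\pi_i(z^*)\le\pi\}$. For every $\epsilon\in[0,1)$,*

$$\mathbb E\Big[(1-\epsilon)^s\Big(1+\epsilon\,\frac{1-\pi}{\pi}\Big)^U;\ z^*\text{ exists}\Big]\le1 .$$

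*Proof.* By convexity, adding or removing constraints that hold strictly at the solution does not change it. This gives (a).

For (b), delete each constraint independently with probability $\epsilon$. The events that the remaining program has a solution with active set $I$ are disjoint, so (a) gives

$$1\ge\sum_I\mathbb E\Big[\mathbf 1_{\mathcal E_I}(1-\epsilon)^{|I|}\prod_{i\notin I}\big(\epsilon+(1-\epsilon)\pi_i(z_I)\big)\Big].$$

Each factor in the product is at least $\pi_i(z_I)$. If $\pi_i(z_I)\le\pi$, it is at least $\pi_i(z_I)(1+\epsilon(1-\pi)/\pi)$. By (a) again, substituting these lower bounds yields the expectation in (b). □

The second lemma is the comparison inequality of Gordon (1988). The factor 2 comes from removing his auxiliary scalar Gaussian, as in Thrampoulidis et al. (2015).

**Lemma 2.** *Let $H\in\mathbb R^{m\times q}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^q$ have iid $\mathcal N(0,1)$ entries. For nonempty compact sets $\mathcal L\subseteq S^{m-1}$ and $D\subseteq S^{q-1}\times\mathbb R^m$,*

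$$\Pr\Big(\min_{\lambda\in\mathcal L}\max_{(u,y)\in D}\lambda^\top(Hu-y)\le0\Big)\le2\Pr\Big(\min_{\lambda\in\mathcal L}\max_{(u,y)\in D}\big[\lambda^\top(g-y)+g'^\top u\big]\le0\Big).$$

*The same holds with $\min_D\max_{\mathcal L}$ on both sides.*

We also use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\omega$ with probability at most $e^{-\omega^2/2}$.

## 4 The Nominal Method

The guarantee of Xu et al. (2012) for the nominal method leaves open that every constraint is violated by a small amount. We show that this is very unlikely once $m$ is appreciably larger than $2p$. The noise need not be Gaussian.

**Theorem 1.** *Let $\gamma=0$, and let the $n_i$ be independent with densities symmetric about the origin. For every instance and every $k\ge2p$,*

$$\Pr(V\ge k)\le\exp\big(-(k-2p)^2/(2k)\big).$$

*Proof.* If $x^*=0$, the observed and true constraints agree at $x^*$, so $V=0$. Almost surely no $p+1$ of the hyperplanes $\tilde a_i^\top x=b_i$ share a nonzero point, so otherwise $s\le p$.

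If $a_i^\top x>b_i$, then $\pi_i(x)\le\Pr(n_i^\top x<0)\le1/2$. Apply Lemma 1 with $\pi=1/2$. On $\{V\ge k\}$ we have $s\le p$ and $U\ge k-p$, and hence

$$\Pr(V\ge k)\le(1-\epsilon)^{-p}(1+\epsilon)^{-(k-p)}.$$

For $\epsilon=1-2p/k$, the right side is $\exp(-k\,\mathrm{KL}(p/k\,\|\,1/2))$. Pinsker's inequality completes the proof. □

Thus $\mathbb EV\le 2p+O(\sqrt p)$. Theorem 4 below shows that the constant $2=\alpha(0)$ is optimal.

## 5 The Robust Method

Our main result identifies the constant for every radius.

**Theorem 2.** *For each $\kappa>0$ there is a constant $C$, depending only on $\kappa$, such that for every instance and every $\theta\in(0,1)$, with probability at least $1-\theta$,*

$$V\le\alpha(\kappa)\,p+C\,p^{1/4}\sqrt{m\log(2/\theta)}.$$

The dependence on $m$ can be removed at a small cost in the constant.

**Theorem 3.** *For every $\kappa>0$ and every instance,*

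$$\mathbb EV\le\frac{p+1}{A-\kappa^2/4}\le\frac43\,\alpha(\kappa)(p+1).$$

The matching example is a perceptron with one extra variable.

**Theorem 4.** *Fix $\kappa\ge0$ and $0<\alpha'<\alpha(\kappa)$. There are feasible instances with $\mathcal X=[-1,1]^p$ for which $V\ge\min\{m,\lfloor\alpha'p\rfloor\}$ with probability tending to one as $p\to\infty$, uniformly in $m$.*

*Proof.* Let $k=\min\{m,\lfloor\alpha'p\rfloor\}$ and $c=-e_p$. For $i\le k$, put $a_i=Ke_p$ and $b_i=0$, with any $K>0$. For $i>k$, put $a_i=0$, and take $b_i$ so large that with probability $1-1/p$ all these constraints of (1) hold throughout $\mathcal X$.

The capacity theorem (Gardner, 1988; for Gaussian vectors see Stojnic, 2013, Lemma 4) states that, for $\kappa'>0$ and $\alpha'<\alpha(\kappa')$, with probability tending to one some unit vector $y\perp e_p$ has $n_i^\top y\le-\kappa'$ for all $i\le k$. Since $\alpha$ is continuous, we can take $\kappa'>\kappa$. Then $y$ satisfies the first $k$ constraints of (1) strictly. Hence $x_p^*>0$, and the first $k$ true constraints are all violated. □

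Integrating the tails in Theorems 1 and 2, and using $V\le m$, we obtain the following.

**Corollary 1.** *Fix $\kappa\ge0$ and let $p\to\infty$. If $m=o(p^{3/2})$, or if $\kappa=0$ and $m$ is arbitrary, then*

$$\sup_{\text{instances}}\mathbb EV=(1+o(1))\min\{m,\alpha(\kappa)p\}.$$

### 5.1 A dimension budget

The proofs of Theorems 2 and 3 rest on one inequality: the active constraints and the alignment of the solution with the noise share a budget equal to the dimension. We first pass to a smooth program that is always feasible.

Let $q=p+1$ and $z=(x,\xi)\in\mathbb R^q$. Fix $\eta>0$ and put $\bar x=(x,\eta)$. Let $H\in\mathbb R^{m\times q}$ have rows $H_i=(-n_i,\nu_i)$, where the $\nu_i$ are new independent $\mathcal N(0,1)$ variables. For a strongly convex $C^2$ function $F$, consider

$$
\begin{array}{ll}\text{Minimize:}_{z\in\mathbb R^q}&F(z)\\ \text{Subject to:}&\psi_i(z)\triangleq a_i^\top x-b_i-\xi-H_i^\top\bar x+\kappa\|\bar x\|\le0,\quad i\le m.\end{array}\tag{2}
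$$

This program is strictly feasible and has a unique solution $z^*$. Define

$$u(z)=\frac{\bar x}{\|\bar x\|},\qquad t_i(z)=\kappa+\frac{a_i^\top x-b_i-\xi}{\|\bar x\|},\qquad h=Hu(z^*).$$

Since $\psi_i(z)=\|\bar x\|\,(t_i(z)-H_i^\top u(z))$, we have $h\ge t(z^*)$ and $\pi_i(z)=\bar\Phi(t_i(z))$. Call $i$ *violated* if $t_i(z^*)>\kappa$, and let $V'$ count the violated indices. A violated index has $h_i>\kappa$.

**Lemma 3.** *An upper bound on $\mathbb EV'$ or $\Pr(V'>k)$ that holds for all $F$ and $\eta$ also holds for $V$.*

*Proof.* Write $\mathcal X=\bigcap_{j\ge1}\{x:w_j^\top x\le\beta_j\}$ with $\|w_j\|+|\beta_j|\le1$. The function $\varpi(x)=\sum_j2^{-j}(w_j^\top x-\beta_j)_+^3$ is convex, is $C^2$, and vanishes exactly on $\mathcal X$. Take

$$F=c^\top x+\delta\|x\|^2+K(\varpi(x)+\xi^2).$$

At the optimum $\xi=(\max_i\psi_i(x,0))_+$, so (2) is an unconstrained strongly convex problem in $x$. Suppose that (1) has a solution, and take three limits in turn.

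- As $\eta\to0$, the objectives converge locally uniformly, so $z^*$ converges to the solution for $\eta=0$.
- As $K\to\infty$, comparison with a feasible point shows that $x$ stays bounded and $\varpi(x)+\xi^2=O(1/K)$. Thus $\xi\to0$, and $x$ converges to the minimizer of $c^\top x+\delta\|x\|^2$ over the feasible set of (1).
- As $\delta\to0$, this minimizer converges to $x^*$.

The count $\#\{i:a_i^\top x-b_i-\xi>0\}$ is lower semicontinuous, so $V\le\liminf_\delta\liminf_K\liminf_\eta V'$. This is also true when (1) has no solution. Apply Fatou's lemma three times. □

For the rest of Section 5, $B$ and $s$ refer to Formulation (2).

**Proposition 1.** *Almost surely $s\le q$, and for every $\epsilon\in(0,1)$,*

$$\mathbb E\Big[(1-\epsilon)^{q-s}\exp\Big(\epsilon\kappa\sum_ih_i-\frac{m\epsilon^2\kappa^2}2\Big)\Big]\le1.\tag{3}$$

*Consequently,*

$$\mathbb E\Big[s+\kappa\sum_ih_i\Big]\le q.\tag{4}$$

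*Proof.* We change variables by the map $\Psi(H)=H-\epsilon\kappa\,\mathbf 1u^\top$, where $u=u(z^*)$.

*Injectivity.* Replacing $(H,\kappa)$ by $(\Psi(H),(1-\epsilon)\kappa)$ changes neither the value nor the gradient of any $\psi_i$ at $z^*$. So $z^*$ satisfies the KKT conditions of the new convex program and is its unique solution. Hence $\Psi(H)$ determines $u$, and therefore $H$.

*Regularity.* Since $\bar x\ne0$, the map $(z,H)\mapsto(\psi_i)_{i\in I}$ is a smooth submersion for each $I$. By the parametric Sard theorem, the active gradients are almost surely linearly independent, so $s\le q$. If an active constraint $i$ has multiplier zero, then $z^*=z_{[m]\setminus\{i\}}$. The latter point is independent of $H_i$, so constraint $i$ is active there with probability zero.

Thus for almost every $H$, the active gradients are independent and their multipliers are positive. By the implicit function theorem, the set of such $H$ is open and $z^*$ is $C^1$ on it.

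*Jacobian.* Let $Ty$ be the derivative of $u$ when $H$ moves in the direction $\mathbf 1y^\top$. Sylvester's identity gives $\det D\Psi=\det(I-\epsilon\kappa T)$. The range of $T$ lies in $u^\perp$, so only its restriction to $u^\perp$ affects this determinant.

Let $J(x,\xi)=(x,0)$, $P=I-uu^\top$ and $r=\|\bar x\|$. Let $\Lambda$ be the sum of the multipliers, and let $\mathcal T$ be the orthogonal complement of the active gradients. Adding $y\perp u$ to every row leaves each $\psi_i(z^*)$ unchanged and adds $-Jy$ to each gradient. Differentiating the KKT conditions shows that $Ty=PJ\dot z/r$, where $\dot z\in\mathcal T$ solves

$$\zeta^\top\Big(\nabla^2F+\frac{\kappa\Lambda}{r}JPJ\Big)\dot z=\Lambda\,\zeta^\top Jy\qquad\forall\zeta\in\mathcal T .$$

If $\Lambda=0$, then $T$ vanishes on $u^\perp$. Otherwise, this equation shows that $T$ is symmetric on $u^\perp$, with rank at most $\dim\mathcal T=q-s$. Taking $\zeta=\dot z$ gives $y^\top Ty\ge\kappa\|Ty\|^2$, so its eigenvalues lie in $[0,1/\kappa]$. In both cases $\det D\Psi\ge(1-\epsilon)^{q-s}$.

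The ratio of the Gaussian densities at $\Psi(H)$ and at $H$ is $\exp(\epsilon\kappa\sum_ih_i-m\epsilon^2\kappa^2/2)$. The image of $\Psi$ has Gaussian measure at most one, which proves (3). For (4), apply Jensen's inequality, divide by $\epsilon$, and let $\epsilon\to0$. □

### 5.2 Proof of Theorem 2

Violated constraints have large $h_i$, but in (4) they could be offset by active constraints with very negative $h_i$. The next proposition limits this: up to a small error, $h$ obeys a one-sided form of Stein's identity. Using Gordon's inequality with strong convexity to locate an optimizer is a known technique (Thrampoulidis et al., 2015; Miolane & Montanari, 2021). Here the auxiliary problem cannot be solved, because the instance is arbitrary. We use only that its solution is a proximal map.

**Proposition 2.** *Let $\rho:\mathbb R\to(-\infty,0]$ be nondecreasing and $C^1$, with $\rho$ and $\rho'$ bounded. Suppose $w(y)=y\rho(y)-\rho'(y)$ is $L$-Lipschitz, with $L>0$. For $\omega\ge1$, with probability at least $1-8e^{-\omega^2/4}$,*

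$$W(h)\triangleq\sum_iw(h_i)<\Delta\triangleq8L\omega\,q^{1/4}\sqrt m .$$

*Proof. Step 1: choosing a level of the objective.* For $v\ge\min F$, let $Z_v=\{F\le v\}$ and $D_v=\{(u(z),t(z)):z\in Z_v\}$. Both sets are compact. With $g,g'$ as in Lemma 2, put

$$R_v=\max_{(u,t)\in\operatorname{conv}D_v}\big[g'^\top u-\|(t-g)_+\|\big].$$

This is a $\sqrt2$-Lipschitz function of $(g,g')$.

If $z^*\notin Z_v$, then no point of $Z_v$ is feasible. By the minimax theorem, some unit vector $\lambda\ge0$ has $\sum_i\lambda_i\psi_i>0$ on $Z_v$. Equivalently, $\lambda^\top(Hu-t)<0$ on $D_v$. On the other hand, every unit $\lambda\ge0$ satisfies

$$\max_{D_v}\big[\lambda^\top(g-t)+g'^\top u\big]=\max_{\operatorname{conv}D_v}\big[\lambda^\top(g-t)+g'^\top u\big]\ge R_v .$$

Lemma 2 therefore gives $\Pr(z^*\notin Z_v)\le2\Pr(R_v\le0)$.

The sets $Z_v$ vary continuously in the Hausdorff metric, so $\mathbb ER_v$ is continuous in $v$. It is nonpositive at $v=\min F$, where $Z_v$ is a single point. If it takes the value $\omega$, choose that $v$ and use concentration. Otherwise it stays below $\omega$, and we take $v$ sufficiently large. In either case we have a deterministic $v$ with

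$$\mathbb ER_v\le\omega,\qquad\Pr(z^*\notin Z_v)\le2e^{-\omega^2/4}.\tag{5}$$

*Step 2: comparison.* Define

$$\Gamma(y)=\max\{g'^\top u:(u,t)\in\operatorname{conv}D_v,\ t\le y\},$$

with $\max\emptyset=-\infty$. This function is concave, upper semicontinuous and coordinatewise nondecreasing. Moreover, $\Gamma(y)\le\|g'\|$ and $\Gamma(y)-\|y-g\|\le R_v$.

If $z^*\in Z_v$ and $W(h)\ge\Delta$, then the closed set

$$\{(u(z),y):z\in Z_v,\ y\ge t(z),\ W(y)\ge\Delta\}$$

contains a point with $Hu=y$. Exhaust this set by compact subsets, and apply the second form of Lemma 2 with $\mathcal L=S^{m-1}$ and $g'$ replaced by $-g'$. We obtain

$$\Pr\big(z^*\in Z_v,\ W(h)\ge\Delta\big)\le2\Pr\big(\exists y:\ \|y-g\|\le\Gamma(y),\ W(y)\ge\Delta\big).\tag{6}$$

*Step 3: proximal points.* For each integer $\beta\ge1$, let $y^\beta$ maximize

$$Q_\beta(y)=\Gamma(y)-\frac{\|y-g\|^2}{2\beta}-\frac\beta2 .$$

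Note that $Q_\beta\le R_v$, by the AM–GM inequality. Given $g'$, the map $g\mapsto y^\beta$ is a proximal map, hence 1-Lipschitz. Also $y^\beta\ge g$, since replacing $y$ by $\max(y,g)$ cannot decrease $Q_\beta$. As $\rho\le0\le\rho'$, Gaussian integration by parts in $g$ gives

$$\mathbb E_g[y_i^\beta\rho(y_i^\beta)]\le\mathbb E_g[g_i\rho(y_i^\beta)]=\mathbb E_g\Big[\rho'(y_i^\beta)\frac{\partial y_i^\beta}{\partial g_i}\Big]\le\mathbb E_g\,\rho'(y_i^\beta).$$

Thus $\mathbb E_gW(y^\beta)\le0$, and $W(y^\beta)$ is $L\sqrt m$-Lipschitz in $g$. By concentration and $\sum_\beta e^{-\beta}<1$, the following hold together with probability at least $1-3e^{-\omega^2/4}$:

$$R_v\le2\omega,\qquad\|g'\|\le\sqrt q+\omega,\qquad W(y^\beta)\le L\sqrt m\,(\omega+\sqrt{2\beta})\quad\forall\beta .$$

On this event, take any $y$ with $\beta_0\triangleq\|y-g\|\le\Gamma(y)$. Choose an integer $\beta\ge1$ with $\beta-1\le\beta_0\le\beta$. Then $\beta\le\|g'\|+1\le3\omega\sqrt q$, and

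$$Q_\beta(y)\ge-\frac{(\beta-\beta_0)^2}{2\beta}\ge-\frac1{2\beta}.$$

Strong concavity gives

$$\|y-y^\beta\|^2\le2\beta\big(Q_\beta(y^\beta)-Q_\beta(y)\big)\le4\beta\omega+1\le13\omega^2\sqrt q.$$

Hence $W(y)\le(1+\sqrt6+\sqrt{13})L\omega q^{1/4}\sqrt m<\Delta$. The right side of (6) is therefore at most $6e^{-\omega^2/4}$, and (5) completes the proof. □

Next we choose the test function.

**Lemma 4.** *There is a nondecreasing $C^1$ function $f:\mathbb R\to[0,\kappa]$ with bounded derivative such that $f=\kappa$ on $[\kappa,\infty)$, and $\ell(y)\triangleq yf(y)-f'(y)$ is Lipschitz and at least $-1/2$.*

*Proof.* The ratio $M=\Phi/\phi$ increases from $0$ to $\infty$ and satisfies $M'=1+yM>0$. For $a\in[0.49,0.5]$, let $f_a=\min(\kappa,aM)$. Since $\kappa\phi(\kappa)\le\phi(1)<0.245\le a\Phi(\kappa)$, we have $f_a=\kappa$ on $[\kappa,\infty)$.

Where $aM<\kappa$, we have $yf_a-f_a'=-a$. Where $aM>\kappa$, it equals $\kappa y$, which for $y<0$ exceeds $ayM>-a$.

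Let $f$ be the average of $f_a$ over $a\in[0.49,0.5]$. Then $\ell\ge-1/2$. Also $f=\chi\circ M$, where $\chi'(r)=100\int_{0.49}^{0.5}a\,\mathbf 1(ar<\kappa)\,da$ is Lipschitz, so $\ell$ is locally Lipschitz. On a left half-line $\ell$ is constant and $0\le f'\le1/2$. On $[\kappa,\infty)$ we have $\ell(y)=\kappa y$. The claims follow. □

*Proof of Theorem 2.* By Lemma 3 it suffices to bound $V'$. Put $\omega=2\sqrt{\log(11/\theta)}$. Since $V'\le m$, we may assume that $m\ge\alpha(\kappa)p$ and $\epsilon\triangleq\omega/\sqrt m\le1/2$.

Write $\Phi,\bar\Phi,\phi$ for their values at $\kappa$, and $e$ for any quantity at most a $\kappa$-dependent constant times $\omega q^{1/4}\sqrt m$. Split $V'=V_1+V_0$ into active and inactive violated indices. We claim that, with probability at least $1-11e^{-\omega^2/4}=1-\theta$,

$$s\ge\frac{\Phi}{\bar\Phi}V_0-e,\qquad s+\sum_i\ell(h_i)\le q+e,\qquad\sum_{i\notin B}\ell(h_i)\ge\frac{\kappa\phi}{\bar\Phi}V_0-e.\tag{7}$$

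For the first inequality, apply Markov's inequality at level $e^{\omega^2}$ to Lemma 1(b) with $\pi=\bar\Phi$, noting that $U\ge V_0$. Then take logarithms, divide by $\epsilon$, and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

The same steps applied to (3) give $s+\kappa\sum_ih_i\le q+e$. Proposition 2 with $\rho=f-\kappa$ gives $\sum_i(\ell(h_i)-\kappa h_i)\le e$. Adding these proves the second inequality.

For the third, condition on $B$ and on the rows indexed by $B$. By Lemma 1(a), this fixes $t_i=t_i(z^*)$, and the $h_i$ with $i\notin B$ are independent standard Gaussians conditioned to exceed $t_i$. Since $(f\phi)'=-\ell\phi$, the conditional mean of $\ell(h_i)$ is $f(t_i)\phi(t_i)/\bar\Phi(t_i)$. This is nonnegative, and it is at least $\kappa\phi/\bar\Phi$ when $t_i>\kappa$, because the Gaussian hazard rate is increasing. A standard Gaussian conditioned to a half-line is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000). Concentration therefore proves the third inequality.

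Now put $c_0=1+\kappa^2-A=\mathbb E(G-\kappa)_+^2\in(0,1/2]$, and note that $c_0\Phi+\kappa\phi=A\bar\Phi$. Every active index has $1+\ell(h_i)\ge1/2\ge c_0$. A violated active index has $1+\ell(h_i)\ge1+\kappa^2=c_0+A$. Combining these facts with (7), and absorbing errors into $e$,

$$q+e\ \ge\ c_0s+AV_1+\frac{\kappa\phi}{\bar\Phi}V_0\ \ge\ AV_1+\frac{c_0\Phi+\kappa\phi}{\bar\Phi}V_0-e\ =\ AV'-e .$$

Dividing by $A$ proves the theorem. □

### 5.3 Proof of Theorem 3

We now charge each constraint separately against (4), which avoids fluctuations that grow with $m$. Fix $i$ and condition on all the other rows. Let $z_0=z_{[m]\setminus\{i\}}$ and $t_0=t_i(z_0)$.

**Lemma 5.** *On an enlarged probability space there is $G\sim\mathcal N(0,1)$ such that $G\le h_i$, and $i\in B$ exactly when $G\le t_0$.*

*Proof.* For $a\in\mathbb R$, let $z_a$ minimize $F$ over the points that satisfy the other constraints and have $t_i(z)\le a$. This set is closed, nonempty and independent of $H_i$.

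Suppose $H_i^\top u(z_a)>a$, so that $z_a$ is feasible for (2). If $h_i\le a$, then $t_i(z^*)\le a$, and hence $F(z_a)\le F(z^*)$. Uniqueness forces $z^*=z_a$, which contradicts $h_i\le a$. Therefore $\Pr(h_i\le a)\le\Phi(a)$.

The event $\{i\notin B\}$ equals $\{H_i^\top u(z_0)>t_0\}$. On it $z^*=z_0$, and we set $G=h_i$. On its complement we have $\Pr(h_i\le a,\ i\in B)\le\Phi(\min(a,t_0))$. A quantile coupling there gives $G\le h_i$, with $G$ distributed as a standard Gaussian conditioned on $G\le t_0$. □

*Proof of Theorem 3.* Let $A'=A-\kappa^2/4$ and $X=A'-\kappa(\kappa-G)_+$. Since $A=\Phi(\kappa)+\kappa\,\mathbb E(\kappa-G)_+$, we have $\mathbb EX=\Phi(\kappa)-\kappa^2/4$. The Gaussian Poincaré inequality gives $\operatorname{Var}X\le\kappa^2\Phi(\kappa)$, so $\mathbb EX^2\le(\Phi(\kappa)+\kappa^2/4)^2$. Hence

$$\mathbb EX_+\le\tfrac12\big(\mathbb EX+\sqrt{\mathbb EX^2}\big)\le\Phi(\kappa).$$

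Let $E$ be the event that $i$ is violated. We always have $h_i-G\ge0$, and on $E$ we have $h_i-G\ge(\kappa-G)_+$. Therefore

$$A'\Pr(E)-\kappa\,\mathbb Eh_i\le\mathbb E[X_+\mathbf 1_E].$$

If $t_0>\kappa$, the right side is at most $\Phi(\kappa)\le\Phi(t_0)$. If $t_0\le\kappa$, then $E\subseteq\{G\le t_0\}$. Since $X_+$ is nondecreasing in $G$, the right side is then at most $\Phi(t_0)\,\mathbb EX_+\le\Phi(t_0)$. In both cases,

$$A'\Pr(E)\le\Pr(i\in B)+\kappa\,\mathbb Eh_i .$$

Average over the other rows, sum over $i$, and use (4) to get $A'\,\mathbb EV'\le q$. Lemma 3 transfers this to $V$. Finally, Jensen's inequality gives $A\ge\kappa^2$, so $A'\ge3A/4$. □

## 6 The Dimensionality Reduction Method

When the $a_i$ lie in a $d$-dimensional subspace, Xu et al. (2012) project each $\tilde a_i$ onto the top $d$ right singular vectors of the observed matrix. They then solve (1) with the projected rows $\hat a_i$. Projection makes the errors in different rows dependent, and our bounds can fail as a result.

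**Theorem 5.** *Let $p\ge2$, $d=1$, $\mathcal X=[-1,1]^p$ and $c=-e_p$. Let $a_i=Ke_p$ and $b_i=0$ for all $i$. Then*

$$\liminf_{K\to\infty}\Pr(\text{the PCA solution violates all $m$ constraints})\ge\Pr(\chi^2_{p-1}>m\kappa^2).$$

*Proof.* Fix the noise. Let $\bar n$ be its average and $\bar n'$ the projection of $\bar n$ onto $e_p^\perp$. With $\bar a=Ke_p+\bar n$, we have $\frac1m\sum_i\tilde a_i\tilde a_i^\top=\bar a\bar a^\top+\Sigma$, where $\Sigma$ does not depend on $K$.

The leading eigenvector is thus $\bar a/\|\bar a\|+O(K^{-2})$, and its inner product with $\tilde a_i$ is $K+O(1)$. So the projection of every $\hat a_i$ onto $e_p^\perp$ tends to $\bar n'$. If $\|\bar n'\|>\kappa$, the point $-\bar n'/\|\bar n'\|$ satisfies all projected constraints strictly for large $K$, and the solution has $x_p>0$. It remains to note that $m\|\bar n'\|^2\sim\chi^2_{p-1}$. □

At $\gamma=0$, the PCA method can therefore violate arbitrarily many constraints in dimension two, where the nominal method violates $O(1)$ in expectation. For $\kappa>0$ and large $p$, it can violate nearly $p/\kappa^2$ constraints, which exceeds $\alpha(\kappa)p$.

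## 7 Discussion

Corollary 1 gives a sharp rule for choosing the radius when $m$ is proportional to $p$. The expected fraction of violated constraints is asymptotically at most $\varepsilon\in(0,1)$ on every instance if and only if $\alpha(\gamma/\sigma)\le\varepsilon m/p$. Once $m\ge2p/\varepsilon$, radius zero suffices. These statements concern violations only. They do not guarantee that (1) is feasible, or that its value is close to the true optimum.

One gap remains. For $\kappa>0$ and $m$ of order $p^{3/2}$ or larger, we have only located the worst-case constant between $\alpha(\kappa)$ and $\frac43\alpha(\kappa)$. We expect the lower value to be correct. The exact worst case for the PCA method is also open.
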